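# Prescribing the set of weak poles on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of weak poles of a closed locally convex subset of a complete Riemannian manifold. For the whole manifold this is the set of poles. We prove that a compact set $K\subset\mathbb R^n$, $n\ge2$, is the set of poles of a complete metric on $\mathbb R^n$ that is Euclidean on an open ball containing $K$ if and only if every point outside $K$ is the origin of a half-line missing $K$. In particular, every finite-dimensional compact metric space is homeomorphic to a set of poles. Compact subsets of hyperplanes and closed submanifolds of codimension at least two are also realized as sets of weak poles of a Euclidean ball, embedded totally geodesically in a manifold of higher dimension.

*MSC:* primary 53C22; secondary 52A30, 49J40

*Keywords:* Weak pole; Pole; Locally convex set; Conjugate point

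## 1. Introduction

The existence theory for variational inequalities on Hadamard manifolds, due to Németh [1], relies on the fact that every point of such a manifold is a pole. To pass to general Riemannian manifolds, Li, Li, Liou and Yao [2] called $o\in A$ a *weak pole* of $A$ if the minimal geodesic from $o$ to each point of $A$ is unique and lies in $A$. Their existence theorems, for compact and for unbounded locally convex sets, assume an interior weak pole, and the notion was used again in [3]. It is natural to ask which sets occur as the set of all weak poles.

In Euclidean space the weak poles of a set are the points from which it is star-shaped, and they form a convex set by a theorem of Brunn [4]. When $A$ is the whole manifold, the weak poles are the classical poles. Von Mangoldt showed that the poles of an elliptic paraboloid are its umbilic points, so the set of poles can be disconnected (see [5, Chapter 7]). Tanaka [6] proved that on a complete rotationally symmetric plane it is a closed ball of radius in $[0,\infty]$. Its size has been estimated under curvature assumptions by Maeda, Sugahara and Soga; see [7–9]. These results compute or bound the set of poles for given classes of metrics. We know of no earlier general result that prescribes it.

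In this paper we show that convexity is replaced by a much weaker property. Call a compact set $K\subset\mathbb R^n$ *externally visible* if each point outside $K$ is the origin of a half-line missing $K$; such sets are also known as 1-semiconvex [10]. Our main result, Theorem 5.1, states that for $n\geq 2$ these are exactly the compact sets of poles of complete metrics on $\mathbb R^n$ that are Euclidean on an open ball containing them. Thus any finite set, any planar Cantor set in $\mathbb R^3$ and any smooth knot is a set of poles. On the other hand, the complement of the set of poles of a complete noncompact manifold never has a bounded component. It follows that a closed submanifold of $\mathbb R^n$ is the set of poles of some complete metric on $\mathbb R^n$ exactly when its codimension is at least two.

We also treat compact locally convex sets. Every intersection of a closed ball with finitely many smooth epigraphs is the set of weak poles of a larger Euclidean ball, embedded totally geodesically in a suitable manifold of higher dimension. In this setting there is an additional obstruction, and we do not obtain a full characterization.

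Necessary conditions are given in Section 3. Section 4 constructs thin lenses far out in a hyperbolic end, which focus geodesics from a chosen open set but none from $K$. The realization theorems are proved in Section 5. The idea of inserting positive curvature into a hyperbolic metric, with conjugate points controlled by comparison, goes back to Gulliver [11]. A related problem, that of producing complicated cut loci, was studied by Gluck and Singer [12].

## 2. Preliminaries

Manifolds and metrics are smooth, and $M$ denotes a complete connected Riemannian manifold. A closed submanifold is a nonempty compact one without boundary. We refer to [13] for standard facts.

A set is *strongly convex* if any two of its points are joined by a unique minimal geodesic of $M$ and this geodesic lies in the set. A set $A$ is *locally convex* if it meets a small ball about each of its points in a strongly convex set. It is *totally convex* if it contains every geodesic with endpoints in $A$.

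Let $A$ be closed, connected and locally convex. Any two points of $A$ are joined by a geodesic in $A$, namely a shortest path within $A$. By [14], $A$ is the closure of an embedded totally geodesic submanifold $\operatorname{int}A$, which is open in $A$. A geodesic in $A$ that starts in $\operatorname{int}A$ remains there except possibly at its last point.

**Definition 2.1** ([2]). A point $o\in A$ is a *weak pole* of $A$ if every $x\in A$ is joined to $o$ by exactly one minimal geodesic of $M$ and this geodesic is contained in $A$. We write $W(A)$ for the set of weak poles.

A point $o$ is a *pole* of $M$ if $\exp_o$ is a diffeomorphism, or equivalently, if all geodesics from $o$ are minimal. The set of poles is closed. If $M$ is simply connected, $o$ is a pole exactly when it has no conjugate point.

Along a unit speed geodesic $\gamma$ we use a parallel orthonormal frame of $\dot\gamma^\perp$ and write $R$ for the curvature matrix. A *Jacobi tensor* is a matrix solution of $Y''+RY=0$ with $Y^{\mathsf T}Y'$ symmetric. Where $Y$ is invertible, $S:=Y'Y^{-1}$ is symmetric and $S'+S^2+R=0$. If $Y(\tau_0)$ is invertible and $R=-I$ from time $\tau_0$ on, then
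$$Y(\tau_0+\tau)=\big(\cosh\tau\,I+\sinh\tau\,S(\tau_0)\big)Y(\tau_0). \tag{2.1}$$

Item (i) of the next lemma is the Riccati comparison theorem [15]. Item (ii) follows by scalar comparison applied to $\langle SX,X\rangle$, where $X$ is a parallel unit field.

**Lemma 2.1.** *Let $Y(0)$ be invertible, let $\kappa$ be continuous, and let $\lambda$ solve $\lambda'+\lambda^2+\kappa=0$, with $\lambda(0)$ the least eigenvalue of $S(0)$.*

(i) *If $R\le\kappa I$ and $\lambda$ exists on $[0,b]$, then $Y$ is invertible and $S\ge\lambda I$ on $[0,b]$.*

(ii) *If $R\ge\kappa I$ and $Y$ is invertible on $[0,b]$, then $\lambda$ exists on $[0,b]$ and $S(b)$ has an eigenvalue at most $\lambda(b)$.*

We also use Borsuk's theorem [16, Chapter VI]: if $X\subset\mathbb R^k$ is compact and $x$ lies in a bounded component of $\mathbb R^k\setminus X$, then the inclusion $X\to\mathbb R^k\setminus\{x\}$ is not null-homotopic.

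## 3. Necessary conditions

In this section $A\subseteq M$ is closed, connected and locally convex, and $N=\operatorname{int}A$. The first lemma is close to [2, Proposition 4.4]. It shows in particular that $W(M)$ is the set of poles.

**Lemma 3.1.** *A point $o\in N$ is a weak pole of $A$ if and only if every geodesic in $A$ starting at $o$ is the unique minimal geodesic of $M$ between its endpoints. In that case $N$ is homeomorphic to an open subset of $T_oN$.*

**Proof.** The condition is sufficient because each point of $A$ is joined to $o$ by a geodesic in $A$. Conversely, let $o\in W(A)$, and let $\ell(x)\in T_oN$ be the initial velocity of the minimal geodesic $[0,1]\to A$ from $o$ to $x$. The map $\ell$ is injective, and it is continuous by uniqueness. By invariance of domain, it maps $N$ homeomorphically onto an open set.

Let $\gamma(t)=\exp_o(tv)$, $0\le t\le1$, lie in $A$. The set of $t$ with $\ell(\gamma(t))=tv$ is closed and contains $0$. Its intersection with $[0,1)$ is relatively open, since $\gamma([0,1))\subset N$ and $\ell(N)$ is open. Hence it contains $1$. $\square$

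**Theorem 3.1.** (a) *For each $x\in N\setminus W(A)$ there is a nonconstant geodesic $\sigma$, starting at $x$ and tangent to $N$, such that $\sigma(t)\notin W(A)$ whenever $\sigma([0,t])\subset N$.*

(b) *Let $D$ be open in $N$, with compact closure in $N$. If $\emptyset\ne\partial D\subset W(A)$, then $D\subset W(A)$.*

**Proof.** (a) By Lemma 3.1, some geodesic $\gamma:[0,1]\to A$ from $x$ is not uniquely minimal. Put $\sigma(t)=\gamma(-t)$. If $\sigma([0,t])\subset N$ and $\sigma(t)\in W(A)$, then $\gamma|_{[-t,1]}$ is uniquely minimal. So is its subarc $\gamma|_{[0,1]}$, a contradiction.

(b) Suppose that $x\in D\setminus W(A)$, and take $\sigma$ from (a). For $p\in\partial D$ let $v(p)$ be the initial velocity of the unique minimal geodesic from $x$ to $p$. This geodesic lies in $N$. The map $v$ is continuous, and by (a) it avoids the nonnegative multiples of $\dot\sigma(0)$.

The maps $p\mapsto\exp_x(tv(p))$, $0<t\le1$, take values in $N\setminus\{x\}$. For small $t$ the image lies in a normal ball of $N$ about $x$ with the center and one radius removed, which is contractible. So the inclusion $\partial D\to N\setminus\{x\}$ is null-homotopic. By Lemma 3.1 we may regard $N$ as an open subset of a Euclidean space, and this contradicts Borsuk's theorem. $\square$

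**Corollary 3.1.** (a) *If $M$ is noncompact, the complement of its set of poles has no bounded component.*

(b) *Let a compact set $K$ be the set of poles of a complete metric on $\mathbb R^n$ that is Euclidean on an open ball containing $K$. Then $K$ is externally visible.*

**Proof.** Part (a) follows from Theorem 3.1(b) with $A=M$. For (b), a point outside the ball clearly has a half-line missing $K$. For a point of the ball outside $K$, the geodesic of Theorem 3.1(a) misses $K$ and is straight until it leaves the ball. $\square$

## 4. Lenses

From now on $n\ge2$. Let $(t,\eta)\in\mathbb R\times\mathbb R^{n-1}$ be Fermi coordinates about a geodesic of hyperbolic space $(\mathbb H^n,g_{\mathbb H})$. Put $s=|\eta|$, let $T$ be the unit vector along $\partial_t$, and let $\theta$ denote the angle that a vector makes with $T$.

We fix a smooth function $q$ on $\mathbb R$, positive on $(0,1)$ and zero elsewhere, and a function $u>0$ such that
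$$u''=(1-q)u,\qquad u(0)=u'(0)=1,\qquad u'=-u\ \text{ on }[1,\infty).$$
To obtain them, take any bump function $q_1$ of this kind and minimize
$$\Big(\int_0^1(f'^2+f^2)+f(0)^2+f(1)^2\Big)\Big/\int_0^1q_1f^2 .$$
Then $q$ is $q_1$ times the minimum, and $u$ extends the normalized positive minimizer. Put $\nu=\int qu^2$.

We also fix a smooth even function $w$, supported in $(-1,1)$, with $w(0)=0$, $w''(0)=1$ and $w''(z)\le1-z^2$ on $[0,1]$. For $w''$ on $[0,1]$ one may take $1-z^2$ times a cutoff concentrated near $0$, plus a small correction in $(\frac14,\frac34)$ that makes $\int_0^1w''=\int_0^1zw''=0$. With $k(z)=\frac13\min\{z^2,1\}$, both $w''(z)$ and $w'(z)/z$ are bounded and lie in
$$[\,1-Cz^2,\ 1-k(z)\,]. \tag{4.1}$$

**Definition 4.1.** The *lens* of width $\rho>0$ and excess $\mu\in\mathbb R$ is the metric $e^{2\psi}g_{\mathbb H}$, where
$$\psi=-(1+\mu/\nu)\,q(t)\,\rho^2w(s/\rho).$$
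It is hyperbolic outside $Z=\{0\le t\le1,\ s\le\rho\}$.

**Lemma 4.1.** *There are constants $\rho_0,c_*,C_*>0$ such that the following holds for $\rho\le\rho_0$ and $|\mu|\le\rho_0$. We have $|\psi|\le1$ and $|d\psi|<1$, and the sectional curvature of the lens is at most $C_*$ in absolute value.*

*Let $\gamma$ be a unit speed geodesic of the lens with $t(\gamma(0))=0$. Let $\delta$ be the value of $s+\theta$ at time $0$, and suppose that $\delta\le5\rho$. Then $\gamma(\tau)$ lies in $\{t\ge0\}$ for $\tau\ge0$ and in $\{t>1\}$ for $\tau\ge2$. Further, let $Y$ be a Jacobi tensor along $\gamma$ with $Y(0)$ invertible, and let $1+\beta$ be the least eigenvalue of $S(0)$, where $|\beta|\le\rho_0$.*

(a) *If $\beta+c_*\delta^2/\rho^2>\mu+C_*(\beta^2+\mu^2)$, then $Y$ is invertible on $[0,2]$ and $S(2)>-I$.*

(b) *If $\beta+C_*\delta^2/\rho^2<\mu$, then $Y(\tau)$ is singular for some $\tau>0$.*

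**Proof.** All constants are independent of $\rho,\mu,\gamma$ and $Y$. We assume $\rho_0\le\min\{\nu/2,1/10\}$, put $\tilde q=(1+\mu/\nu)q$, and work in $\{s\le1\}$.

We first estimate the curvature. We have $|\psi|\le C\min\{s,\rho\}^2$ and $|d\psi|\le C\min\{s,\rho\}$. The curvature of a plane $\Pi$ is
$$\sec\Pi=e^{-2\psi}\big(-1-\operatorname{tr}_\Pi\operatorname{Hess}\psi+|d\psi|_\Pi|^2-|d\psi|^2\big),$$
where the right side is computed in $g_{\mathbb H}$. The Hessian of $s$ has eigenvalue $\tanh s$ on $T$ and $\coth s$ on the angular directions. Hence
$$-\operatorname{Hess}\psi=\tilde q(t)\,\Phi+O(s)\,(dt\otimes ds+ds\otimes dt)+O(s^2).$$
Here $\Phi$ has $T$ in its kernel, and its eigenvalues on $T^\perp$ are among $w''(z)$ and $w'(z)/z$, with $z=s/\rho$. In particular the curvature is uniformly bounded.

Suppose that $\Pi$ contains a unit vector $X$ at angle $\theta$ from $T$. The component of $T$ normal to $\Pi$ has length at most $\theta$, and $T\perp\nabla s$. So the mixed term has trace $O(s\theta)$ on $\Pi$. Also $\Phi(X,X)=O(\theta^2)$, and a unit vector of $\Pi$ orthogonal to $X$ has $T$-component at most $\theta$ in absolute value. By (4.1),
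$$\tilde q(t)\Big(1-C\frac{s^2}{\rho^2}\Big)-C(s^2+\theta^2)\le1+\sec\Pi\le\tilde q(t)\big(1-k(s/\rho)\big)+C(s^2+\theta^2). \tag{4.2}$$

Next we follow $\gamma$. The Christoffel symbols of the lens in the coordinates $(t,\eta)$ are $O(s)$, so $|\eta''|\le C|\eta|$. For $\rho_0$ small, Gronwall's inequality and the unit speed condition give, on $[0,2]$,
$$c\delta\le|\eta|+|\eta'|\le C\delta,\qquad \theta\le C\delta,\qquad t'=1+O(\delta^2). \tag{4.3}$$
Thus $q(t(\tau))=q(\tau)+O(\delta^2)$. Moreover, $\gamma$ enters the hyperbolic half-space $\{t>1\}$ before time $2$, and then stays there.

We claim that $\int_0^1qu^2|\eta|^2\ge c\delta^2$. Otherwise, by the Arzelà–Ascoli theorem, a sequence of functions $\eta/\delta$ would converge in $C^1([0,1])$ to zero, contrary to (4.3). Since $|\eta|\le C\rho$, the claim gives a constant $c_0>0$ with
$$G:=\int_0^1qu^2\,k(|\eta|/\rho)\,d\tau\ge c_0\,\delta^2/\rho^2. \tag{4.4}$$

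We now apply Lemma 2.1 with $\kappa=-1+q-f$, for suitable functions $f$. The function $D=u^2(\lambda-u'/u)$ satisfies
$$D'=u^2f-D^2/u^2,\qquad D(0)=\beta, \tag{4.5}$$
and $D(2)$ has the sign of $\lambda(2)+1$.

(a) Fix a small $c_1\in(0,c_0/2]$. By (4.4) there is $\alpha\in[0,\frac12]$ with $\alpha G=c_1\delta^2/\rho^2$. By (4.2) and (4.3), $R\le\kappa I$ for
$$f=-\frac\mu\nu q+\alpha\,q\,k(|\eta|/\rho)-C\delta^2 .$$
Put
$$\zeta:=|\beta|+\int_0^2u^2|f|\le|\beta|+|\mu|+c_1\frac{\delta^2}{\rho^2}+C\delta^2 .$$
This is small when $c_1$ and $\rho_0$ are small. A continuity argument in (4.5) then shows that $D$ exists on $[0,2]$ with $|D|\le2\zeta$. Therefore
$$D(2)\ge\beta-\mu+c_1\frac{\delta^2}{\rho^2}-C\delta^2-C\Big(\beta^2+\mu^2+c_1^2\frac{\delta^4}{\rho^4}\Big).$$
Since $\delta\le5\rho$, we can choose first $c_1$ and then $\rho_0$ so small that
$$D(2)\ge\beta-\mu+\frac{c_1}2\frac{\delta^2}{\rho^2}-C(\beta^2+\mu^2).$$
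Lemma 2.1(i) gives (a) with $c_*=c_1/2$.

(b) We have $R\ge\kappa I$ for $f=-\mu q/\nu+C\delta^2/\rho^2$. Suppose that $Y$ is invertible on $[0,2]$. By Lemma 2.1(ii), $D$ exists there, and (4.5) gives $D(2)\le\beta-\mu+C\delta^2/\rho^2$. This is negative if $C_*$ is large enough. Then $S(2)$ has an eigenvalue below $-1$, and $Y$ becomes singular by (2.1). $\square$

We now describe the manifold into which lenses will be inserted. Let $r=|x|$ on $\mathbb R^n$, and fix a metric
$$g_0=dr^2+\phi(r)^2g_{S^{n-1}}$$
with $\phi'>0$ as follows. We take $\phi(r)=r$ on $[0,1]$, $\phi$ concave on $[1,2]$, $\phi'=\frac12$ on $[2,r_1]$, and $\phi=\sinh$ on $[r_2,\infty)$, where $2<r_1<r_2$. The even solution of $j''=(\phi''/\phi)(|\tau|)\,j$ with $j(0)=1$ either vanishes in $[0,2]$ or has $j'(2)<0$, and it is affine on $[2,r_1]$. We choose $r_1$ so large that it vanishes in $(0,r_1)$. Then each diameter of
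$$B:=\{r\le r_1\}$$
has two conjugate points in its interior.

**Remark 4.1.** A complete metric on $\mathbb R^n$ that equals $g_0$ on $B$ has no pole outside $B$. Indeed, a geodesic from such a point to the origin, when prolonged, contains a diameter of $B$.

We call a metric *admissible* if it has the form $e^{2\Psi}g_0$ and is obtained by inserting finitely many lenses, with $\rho,|\mu|\le\rho_0$ and disjoint supports, into the hyperbolic region $\{r>r_2\}$. Since $|d\Psi|<1<\coth r$ there, all spheres $\{r=\mathrm{const}\}$ remain strictly convex. So $r$ has no local maximum along a nonconstant geodesic, and the balls $\{r\le\mathrm{const}\}$ are totally convex. In particular, a geodesic that leaves such a ball never returns. Every unit speed geodesic tends to infinity, since otherwise some limit geodesic would have constant $r$.

For a unit vector $v$, let $\gamma_v$ be its geodesic. It has an *endpoint* in the ideal boundary of $\mathbb H^n$, which depends smoothly on $v$. Let $Y$ be the Jacobi tensor along $\gamma_v$ with $Y(0)=0$ and $Y'(0)=I$. For large $\tau$ we have $Y=e^\tau P+e^{-\tau}P_-$ with constant matrices $P$ and $P_-$.

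**Definition 4.2.** The unit vector $v$ is *clear* if $P$ and all $Y(\tau)$, $\tau>0$, are invertible.

By (2.1), this means that $Y$ is invertible on $(0,\tau_0]$ and $S(\tau_0)>-I$, where $\tau_0>0$ is any time after which $\gamma_v$ meets only hyperbolic metric. Hence the clear vectors form an open set. At a clear vector, the endpoint map on the unit sphere of the base point is a local diffeomorphism. Indeed, in the upper half-space model the Euclidean length of $Y(\tau)X$ tends to a positive multiple of $|PX|$.

The main point of the next proposition is that $U$ does not shrink as the lens is moved to infinity.

**Proposition 4.1.** *Let $g$ be admissible, and let $F\subset B$ be a compact set over which all unit vectors are clear. Let $v_0$ be a clear vector at $x\in B$ with $\gamma_{v_0}((-\infty,0])\cap F=\emptyset$. Then there are a neighborhood $U$ of $x$ in $B$ and a nonempty open set $\Xi$ of ideal points with the following property. Every neighborhood of a point $\xi\in\Xi$ contains a closed hyperbolic half-space $H$ in which a lens can be inserted so that the new metric $g'$ is admissible and*

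(i) *a $g'$-geodesic from $B$ that meets $H$ stays in $H$ afterwards;*

(ii) *all unit vectors over $F$ are clear for $g'$;*

(iii) *each point of $U$ has a conjugate point along a $g'$-geodesic that meets $H$.*

**Proof.** Choose upper half-space coordinates $(y,h)$ in which $\gamma_{v_0}$ eventually descends the axis $y=0$, and the half-ball $\{|y|^2+h^2\le1\}$ lies in $\{r>r_2\}$ and misses the lenses of $g$.

Consider unit vectors $v$ over $B$ with endpoint in $\{|y|<\frac12\}$. In the half-ball, $\gamma_v$ is vertical or is an arc of a semicircle of diameter at least $\frac12$. Let $p(v)\in[0,4]$ be its Euclidean curvature. Near its endpoint, $\gamma_v$ makes the angle $\arcsin(p(v)h)$ with the downward vertical.

If $v$ is clear, then $S=I-2e^{-2\tau}P_-P^{-1}+O(e^{-4\tau})$, and $h=ae^{-\tau}+O(e^{-3\tau})$ for some $a>0$. So the least eigenvalue of $S$ at height $h$ is
$$1+m(v)h^2+O(h^4), \tag{4.6}$$
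where $m$ is continuous and the error is locally uniform in $v$.

We claim that $m(v)>m(v_0)$ if $v=\dot\gamma_{v_0}(\tau_1)$ is clear and $\tau_1>0$. Let $Y_0$ and $Y_1$ be the Jacobi tensors along $\gamma_{v_0}$ belonging to $v_0$ and $v$. Their Wronskian is constant, so
$$Y_0^{\mathsf T}(S_1-S_0)Y_1=Y_0(\tau_1)^{\mathsf T}\qquad(\tau>\tau_1).$$
Thus $S_1-S_0$ is invertible. It is positive definite just after $\tau_1$, hence for all $\tau>\tau_1$. Since both vectors are clear, $e^{2\tau}(S_1-S_0)$ has an invertible limit, which is therefore positive definite. The claim follows from (4.6).

Let $\mathcal V$ be the compact set of unit vectors over $F$ with endpoint $0$. If $v\in\mathcal V$ and $p(v)=0$, then $v=\dot\gamma_{v_0}(\tau_1)$ for some $\tau_1$, and $\tau_1>0$ by hypothesis. So we can choose $m_0>m(v_0)$ with $m>m_0$ on $\mathcal V\cap\{p=0\}$. By compactness there is $\rho\in(0,\rho_0]$ such that
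$$m(v)+\frac{c_*\,p(v)^2}{8\rho^2}>m_0 \tag{4.7}$$
on $\mathcal V$. Then (4.7) holds for all $v$ over $F$ with endpoint in a small open neighborhood $\Xi$ of $0$.

Since $p(v_0)=0$, the implicit function theorem gives, after shrinking $\Xi$, a compact neighborhood $U$ of $x$ in $B$ with the following property. For $x'\in U$ and $\xi\in\Xi$ there is a clear vector $v'$ at $x'$, continuous in $(x',\xi)$, which has endpoint $\xi$ and satisfies
$$m(v')+\frac{16C_*\,p(v')^2}{\rho^2}<m_0. \tag{4.8}$$

Fix $\xi\in\Xi$. For small $\varepsilon>0$ let $H=\{|y-\xi|^2+h^2\le\varepsilon^2\}$. Use the Fermi coordinates about the vertical line over $\xi$ given by
$$\varepsilon e^{-t}=\sqrt{|y-\xi|^2+h^2},\qquad \sinh s=|y-\xi|/h .$$
Then $H=\{t\ge0\}$. Insert the lens of width $\rho$ and excess $\mu=m_0\varepsilon^2$.

A $g$-geodesic $\gamma_v$ from $B$ that meets $H$ stays there and ends within $\varepsilon$ of $\xi$. Inside $H$ its coordinate $y$ varies by $O(\varepsilon^2)$. At the entry point we have $h=\varepsilon/\cosh s$ and $|y-\xi|=\varepsilon\tanh s$. The angle between $T$ and the downward vertical is at most $s$, so
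$$|\theta-\arcsin(p(v)h)|\le s. \tag{4.9}$$

If $\gamma_v$ misses $Z$, the lens does not affect it. If it meets $Z$, then $\tanh s\le\sinh\rho+O(\varepsilon)$ at the entry point, so $s\le2\rho$ there for small $\varepsilon$. By (4.9), the quantity $\delta$ of Lemma 4.1 then satisfies
$$\tfrac12\,p(v)\,\varepsilon\le\delta\le5\rho .$$
Lemma 4.1 now gives (i).

Let $v$ lie over $F$ and let $\gamma_v$ meet $Z$. Such vectors belong to a fixed compact set on which (4.7) holds. By (4.6), $\beta=m(v)\varepsilon^2+O(\varepsilon^2\delta^2+\varepsilon^4)$. Hence
$$\begin{aligned}
&\beta-\mu+c_*\frac{\delta^2}{\rho^2}-C_*(\beta^2+\mu^2)\\
&\qquad\ge\varepsilon^2\Big(m(v)-m_0+\frac{c_*p(v)^2}{8\rho^2}\Big)+\delta^2\Big(\frac{c_*}{2\rho^2}-O(\varepsilon^2)\Big)-O(\varepsilon^4).
\end{aligned}$$
This is positive for small $\varepsilon$, uniformly in $v$. Lemma 4.1(a) gives (ii).

Finally, $\gamma_{v'}$ ends at $\xi$, so $|y-\xi|\le p(v')h^2$ along it in $H$. At the entry point this gives $s\le p(v')\varepsilon$, and (4.9) gives $\delta\le4p(v')\varepsilon$. Therefore
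$$\beta+C_*\frac{\delta^2}{\rho^2}-\mu\le\varepsilon^2\Big(m(v')+\frac{16C_*p(v')^2}{\rho^2}-m_0\Big)+O(\varepsilon^4).$$
By (4.8) this is negative for small $\varepsilon$, uniformly in $x'\in U$. Lemma 4.1(b) gives (iii). $\square$

## 5. Realization results

Let $K$ be a compact subset of the interior of $B$. Let $\mathcal O$ be the set of unit vectors $v$ over $B$ with $\gamma_v((-\infty,0])\cap K=\emptyset$. Geodesics leave $B$ and do not return, so $\mathcal O$ is relatively open and is the same for all admissible metrics.

**Definition 5.1.** An admissible metric is *adapted* to $K$ if

(1) all unit vectors over $K$ are clear;

(2) at each point of $B\setminus K$ there is a clear vector belonging to $\mathcal O$.

**Proposition 5.1.** *Let $g$ be adapted to $K$, let $E\subset B\setminus K$ be compact, and let $L>0$. By inserting finitely many lenses in $\{r>L\}$ one obtains an adapted metric $g'$ with no pole in $E$.*

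**Proof.** We may assume $E\ne\emptyset$. For $x\in E$ choose a clear vector $v_x\in\mathcal O$ at $x$. Choose a compact neighborhood $F_x\subset B$ of $K$ that misses $\gamma_{v_x}((-\infty,0])$ and over which all unit vectors are clear. Proposition 4.1 provides $U_x$ and $\Xi_x$. Cover $E$ by $U_{x_1},\dots,U_{x_l}$, choose distinct points $\xi_i\in\Xi_{x_i}$, and put $F=\bigcap_iF_{x_i}$.

At each point of the compact set $\overline{B\setminus F}$ there is a clear vector in $\mathcal O$. The endpoint map is a local diffeomorphism there, so we may assume that its endpoint is none of the $\xi_i$. These conditions are open. Hence there is a compact set $\mathcal C\subset\mathcal O$ of clear vectors whose base points cover $\overline{B\setminus F}$ and whose endpoints avoid the $\xi_i$.

Take the half-spaces $H_i$ of Proposition 4.1 so close to the $\xi_i$ that they are disjoint, lie in $\{r>L\}$, and have no endpoint of $\mathcal C$ in their ideal boundaries. Let $g^{(i)}$ be $g$ with the $i$th lens inserted, and let $g'$ be $g$ with all these lenses inserted.

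By Proposition 4.1(i), a $g'$-geodesic from $B$ meets at most one $H_i$. So it is a geodesic of $g$ or of some $g^{(i)}$, with the same Jacobi equation. Thus all unit vectors over $F$ are clear for $g'$. This gives (1), and also (2) at the points of $F\setminus K$. The geodesics of $\mathcal C$ miss every $H_i$, which gives (2) at the remaining points.

Finally, a $g^{(i)}$-geodesic from $B$ that meets $H_i$ meets no other $H_j$, because it could leave neither of them. It is therefore a $g'$-geodesic. By Proposition 4.1(iii), no point of $U_{x_i}$ is a pole of $g'$. $\square$

**Theorem 5.1.** *Let $n\ge2$ and let $K\subset\mathbb R^n$ be compact. The following statements are equivalent.*

(a) *$K$ is externally visible.*

(b) *$K$ is the set of poles of a complete metric on $\mathbb R^n$ that equals the Euclidean metric on an open ball containing $K$.*

(c) *For every $L>0$, $K$ is the set of poles of a complete metric on $\mathbb R^n$ that equals the Euclidean metric on $\{r\le L\}$, satisfies $|\sec|\le1/L$, and makes all the balls $\{r\le\mathrm{const}\}$ totally convex.*

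**Proof.** Clearly (c) implies (b), and (b) implies (a) by Corollary 3.1. Assume (a).

We first show that $g_0$ is adapted to $K$ if $K$ is close enough to the origin. Unit vectors at the origin are clear, since $Y=\phi(\tau)I$. So all unit vectors over $\{r\le\varepsilon_0\}$ are clear for some $\varepsilon_0\in(0,1)$. An outward radial vector at radius $r>0$ is also clear, since
$$Y(\tau)=\phi(r)\phi(r+\tau)\Big(\int_r^{r+\tau}\phi^{-2}\Big)I .$$
By compactness there is $\alpha\in(0,\pi/2)$ such that all unit vectors over $\{\varepsilon_0\le r\le r_1\}$ at angle $\alpha$ from the outward direction are clear. By Clairaut's relation their geodesics avoid $\{r<\varepsilon_0\sin\alpha\}$.

Suppose for now that $K\subset\{r<\varepsilon_0\sin\alpha\}$. Then (1) holds, and so does (2) at points with $r\ge\varepsilon_0$. At any other point outside $K$, take the unit vector opposite to a half-line missing $K$. It is clear. It belongs to $\mathcal O$, because its backward geodesic follows the half-line until it leaves the unit ball, and does not return. Hence $g_0$ is adapted.

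Exhaust $B\setminus K$ by compact sets $E_1,E_2,\dots$, and put $L_0=r_2$. Given an adapted metric $g_{j-1}$, Proposition 5.1 yields an adapted metric $g_j$ that equals $g_{j-1}$ on $\{r\le L_{j-1}\}$ and has no pole in $E_j$. Each point of $E_j$ starts a $g_j$-geodesic segment for which there is a shorter path with the same ends, and this persists at nearby points. By compactness there is $L_j>L_{j-1}+1$ such that no complete metric equal to $g_j$ on $\{r\le L_j\}$ has a pole in $E_j$.

The metrics $g_j$ stabilize on compact sets to a smooth metric $g=e^{2\Psi}g_0$. The lenses have disjoint supports, so $|\Psi|\le1$ and $|d\Psi|<1$. Thus $g$ is complete, and the balls $\{r\le\mathrm{const}\}$ are totally convex. By Lemma 4.1, $|\sec|\le C$ with $C$ independent of $K$.

By construction and Remark 4.1, $g$ has no pole outside $K$. Any $g$-geodesic segment from a point of $K$ is a $g_j$-geodesic for large $j$, so it contains no point conjugate to its origin. Hence the set of poles of $g$ is exactly $K$.

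For general $K$, apply this construction to $\lambda K$ with $\lambda>0$ small, pull the metric back by $x\mapsto\lambda x$, and multiply it by $\lambda^{-2}$. The result has $K$ as its set of poles, is Euclidean on $\{r\le1/\lambda\}$, and satisfies $|\sec|\le C\lambda^2$. This proves (c). $\square$

**Remark 5.1.** In the manifolds of (c), every bounded set lies in a compact locally convex set. So with $A=M$, the geometric hypotheses of the existence theorem [2, Theorem 4.4] hold at a point $o$ exactly when $o\in K$.

**Corollary 5.1.** *Let $n\ge2$. A compact set $K\subset\mathbb R^n$ is the set of poles of a complete metric on $\mathbb R^n$ if it lies in a hyperplane or has zero $(n-1)$-dimensional Hausdorff measure. Every compact metric space of covering dimension $d<\infty$ is homeomorphic to the set of poles of a complete metric on $\mathbb R^{2d+2}$.*

**Proof.** In the first case use half-lines normal to the hyperplane. In the second, the radial projection of $K$ from a point outside $K$ is Lipschitz, so it omits some direction. The last assertion follows because such a space embeds in $\mathbb R^{2d+1}$ [16, Chapter V]. $\square$

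For several classes of sets we obtain a criterion with no restriction on the metric.

**Corollary 5.2.** *Let $n\ge2$. Among compact subsets of $\mathbb R^n$:*

(a) *a closed submanifold is the set of poles of a complete metric on $\mathbb R^n$ if and only if its codimension is at least two;*

(b) *a subset of $S^{n-1}$ is such a set if and only if it is not the whole sphere;*

(c) *for $n=2$, a smoothly bounded domain, possibly disconnected, is such a set if and only if its complement is connected.*

**Proof.** Necessity follows from Corollary 3.1(a), since a closed hypersurface separates $\mathbb R^n$. Sufficiency in (a) is contained in Corollary 5.1. In (b), join a point inside the sphere to a missing point of the sphere, and use outward radial half-lines elsewhere. In (c), the domain is a finite disjoint union of discs. A diffeomorphism of the plane carries these to round discs with centers on a line. Their union is externally visible, and we pull back the metric given by Theorem 5.1. $\square$

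We turn to compact locally convex sets, the setting of [2, Theorem 4.2]. Minimality in Definition 2.1 refers to $M$, so we can keep $A$ flat and prescribe $W(A)$ through the ambient curvature.

Let $Q$ be a smooth field of quadratic forms on $\mathbb R^n$, bounded together with its first derivatives. A segment $\ell(\tau)=x+\tau v$, $0\le\tau\le1$, is *$Q$-stable* if
$$\int_0^1\big(\varphi'^2-Q_{\ell(\tau)}(v,v)\,\varphi^2\big)\,d\tau\ge0\qquad\text{whenever }\varphi(0)=\varphi(1)=0 .$$
This does not depend on the affine parametrization, and it passes to subsegments.

**Lemma 5.1.** *Given such fields $Q^1,\dots,Q^l$, there is a complete metric on $\mathbb R^n\times\mathbb R^l$, uniformly equivalent to the Euclidean one, with the following properties. The subspace $\mathbb R^n\times\{0\}$ is totally geodesic and carries the Euclidean metric. A segment in it of length at most $10$ is the unique minimal geodesic between its ends if and only if it is $Q^i$-stable for every $i$.*

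**Proof.** Choose $C$, bounding the norms of the $Q^i$, such that for $|v|\le10$ and all $x,b,b'\in\mathbb R^n$,
$$Q^i_{x+b}(v+b',v+b')\le Q^i_x(v,v)+C|v|(|b|+|b'|)+C|b'|^2 .$$
Put $\Lambda=4C^2+2$. Let $\vartheta$ be a smooth odd function that vanishes only at $0$, is the identity near $0$, and has $|\vartheta'|\le1$. For $z\in\mathbb R^l$ put $\zeta_i=\vartheta(z_i)$. We take $\sup|\vartheta|$ so small that $C|\zeta|^2+\Lambda|\zeta|^4\le\frac14$. The metric
$$|dz|^2+(1+\Lambda|\zeta|^4)\,|dx|^2-\sum_i\zeta_i^2\,Q^i$$
is uniformly equivalent to the Euclidean one. The subspace $\{z=0\}$ is the fixed set of the isometry $z\mapsto-z$, so it is totally geodesic.

Let $\ell$ be a segment with velocity $v$, where $0<|v|\le10$. If it is not $Q^i$-stable, a small variation in the coordinate $z_i$ lowers its energy, so it is not minimal.

Suppose that $\ell$ is stable for all $i$. Let $(\ell+b,z)$ be a path with the same ends, and let $\mathcal E$ be the integral of its squared speed. We use $\int|v+b'|^2=|v|^2+\int|b'|^2$ and $\int|b|^2\le\int|b'|^2$, together with
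$$|v+b'|^2\ge\tfrac12|v|^2-|b'|^2,\qquad C|\zeta|^2|v|(|b|+|b'|)\le\tfrac14(|b|^2+|b'|^2)+2C^2|\zeta|^4|v|^2 .$$
These give
$$\mathcal E-|v|^2\ge\sum_i\int\big(\zeta_i'^2-Q^i_\ell(v,v)\zeta_i^2\big)+\frac14\int|b'|^2+|v|^2\int|\zeta|^4 .$$
The right side is positive unless $b=0$ and $z=0$. So $\ell$ is uniquely minimal. $\square$

By a *smooth epigraph* we mean a set of the form $\{(t,y)\in\mathbb R\times\mathbb R^{n-1}:t\ge f(y)\}$, with $f$ smooth, in some orthonormal coordinates of $\mathbb R^n$.

**Lemma 5.2.** *Let $A=\{|x|\le5\}$ and let $\Omega$ be a smooth epigraph. There is a field $Q$ as above such that, for $|o|\le1$, all segments in $A$ starting at $o$ are $Q$-stable if and only if $o\in\Omega$.*

**Proof.** Compose $f$ with a smooth strictly increasing function that is the identity on $[-1,1]$ and has values in $(-\frac32,\frac32)$. This does not change $\Omega$ in the closed unit ball, so we may assume $|f|<\frac32$. For $|y|\le2$ put $f_+(y)=\sqrt{25-|y|^2}>4$. Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $t\le2$ and to $1$ for $t\ge3$. The function
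$$a(t,y)=(1-\chi_1(t))\,(t-f(y))+\chi_1(t)\,(f_+(y)-t)$$
vanishes on the graphs of $f$ and $f_+$ and is positive between them. Let $\chi_2$ be a cutoff supported in $\{\frac32<t<4,\ |y|<2\}$ and equal to $1$ on $\{2\le t\le3,\ |y|\le\frac32\}$. Define
$$Q^0=-\chi_2\,a^{-1}\operatorname{Hess}a,\qquad Q=Q^0-\Lambda|dy|^2,$$
where $\Lambda>0$ is chosen below.

Consider the lines $x(t)=(t,y_0+t\omega)$ that meet the closed unit ball and have $|\omega|\le\omega_0$. If $\omega_0>0$ is small, then for $-\frac32\le t\le5$ each of them stays in $\{|y|\le\frac32\}$ and crosses each graph once, transversally. We call the part between the graphs a *spanning segment*.

On a spanning segment, $j=a\circ x$ is positive inside and zero at the ends. Moreover,
$$j''+Q^0(x',x')\,j=(1-\chi_2)\operatorname{Hess}a(x',x')=O(|\omega|^2),$$
because $\operatorname{Hess}a$ involves only $dy$ when $t\notin[2,3]$. Let $\lambda$ be the first Dirichlet eigenvalue of $-d^2/dt^2-Q^0(x',x')$ on the segment, and let $\varphi>0$ be its eigenfunction with $\int\varphi=1$. Integration by parts gives $\lambda\int\varphi j=O(|\omega|^2)$. The spanning segments form a compact family on which $\int\varphi j$ is continuous and positive. Hence $|\lambda|\le C|\omega|^2$.

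The corresponding eigenvalue for $Q$ is $\lambda+\Lambda|\omega|^2$. Take $\Lambda\ge C$ so large that also $Q(v,v)\le0$ whenever $|dy(v)|\ge\omega_0|dt(v)|$. Then all spanning segments are $Q$-stable, and the vertical ones have first eigenvalue zero.

Let $o\in\Omega$ with $|o|\le1$, and consider a segment in $A$ from $o$ with velocity $v$. If $dt(v)\le0$ or $|dy(v)|\ge\omega_0|dt(v)|$, then $Q(v,v)\le0$ along it. Otherwise it is part of a spanning segment. In either case it is stable. If instead $o\notin\Omega$, the upward vertical segment from $o$ to $\partial A$ strictly contains a vertical spanning segment. Its first eigenvalue is therefore negative. $\square$

**Theorem 5.2.** *Let $K\subset\mathbb R^n$ be the intersection of a closed ball with $l$ smooth epigraphs, and let $A$ be the concentric closed ball with five times the radius. There is a complete metric on $\mathbb R^n\times\mathbb R^{l+1}$ for which $\mathbb R^n\times\{0\}$ is totally geodesic and Euclidean, $A$ is compact and locally convex, and $W(A)=K$.*

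**Proof.** After a similarity we may assume that the first ball is the unit ball. Take $Q^1,\dots,Q^l$ from Lemma 5.2, put $Q^{l+1}=(\pi/6)^2|dx|^2$, and use the metric of Lemma 5.1. Short segments are stable, hence uniquely minimal, so $A$ is locally convex.

The geodesics in $A$ are the segments. Thus $o\in W(A)$ exactly when all segments in $A$ from $o$ are $Q^i$-stable for all $i$. For $i=l+1$ this says that they have length at most $6$, that is, $|o|\le1$. Lemma 5.2 now gives $W(A)=K$. $\square$

**Example 5.1.** Let $K$ be any compact subset of the hyperplane $\{t=0\}$. Choose a smooth $f\ge0$ on this hyperplane with zero set $K$. Then $K=\{t\ge f(y)\}\cap\{-t\ge0\}$. So $K$ is the set of weak poles of a Euclidean $n$-ball in a complete manifold of dimension $n+3$.

**Example 5.2.** Let $K$ be a closed submanifold of codimension at least two in the open unit ball. Given $|x|\le1$, almost every line through $x$ meets $K$ at most at $x$ and is not tangent to $K$. Take the $t$-axis parallel to such a line. Over a small ball $D$ about the projection of $x$, the set $K$ is the graph of a smooth function $f_0:D\to\mathbb R$ restricted to a relatively closed, possibly empty, set $D_0\subset D$. If $f_1\ge0$ is smooth with zero set $D_0$, then over $D$
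$$K=\{t\ge f_0+f_1\}\cap\{-t\ge-f_0\}.$$
Replace each of the two defining functions $f$ by $\chi f-(1-\chi)$, where $\chi$ is a $[0,1]$-valued cutoff supported in $D$ and equal to $1$ near its center. We obtain two smooth epigraphs that contain $K$ and whose intersection agrees with $K$ near $x$. By compactness, finitely many such pairs cut $K$ out of the closed unit ball. Hence Theorem 5.2 applies to $K$.

Some hypothesis beyond external visibility is needed in Theorem 5.2.

**Proposition 5.2.** *Let $A\subset M$ be a compact locally convex set that is a totally geodesic Euclidean ball. Suppose that $W(A)$ is a compact subset of $\operatorname{int}A$. Then each boundary point of $W(A)$ in $A$ lies on the boundary of an open Euclidean ball disjoint from $W(A)$.*

**Proof.** Let $x$ be such a point, and let $x_j\to x$ with $x_j\notin W(A)$. There are $y_j\in A$ such that the segments $[x_j,y_j]$ are not uniquely minimal. We may assume $y_j\to y$. Since $x\in W(A)$, both these segments and the competing minimal geodesics converge to $[x,y]$. By the inverse function theorem, $y\ne x$ and $y$ is conjugate to $x$ along $[x,y]$.

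Let $J\ne0$ be a Jacobi field along $[x,y]$ vanishing at both ends. Extend it to a smooth family of normal fields along the segments $[x',y]$, vanishing at the ends, and let $\mathcal I(x')$ be their index forms with respect to arc length. Then $\mathcal I(x)=0$. Integration by parts shows that the derivative of $\mathcal I$ at $x$ in the direction of $y$ is $|J'(0)|^2>0$. So $\{\mathcal I<0\}$ contains an open ball with $x$ on its boundary. For $x'$ in this ball the segment $[x',y]$ is not minimal, and hence $x'\notin W(A)$. $\square$

**Example 5.3.** Let $K$ consist of the origin and, for each $j\ge1$, a finite $j^{-2}$-dense subset of the sphere of radius $1/j$. This compact set is countable, so it is a set of poles by Corollary 5.1. But it meets every open ball that has the origin on its boundary. By Proposition 5.2, it is not the set of weak poles of any totally geodesic closed Euclidean $n$-ball containing it in its interior.
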